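# Expectation Propagation without Log-Concavity: Existence of Fixed Points and a Convergent ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Expectation propagation (EP) is often run on models whose factors are not log-concave, where it is unclear whether a fixed point exists and whether one can be computed. This paper answers both questions for Gaussian models with one arbitrary factor per coordinate. A family of factors always yields a fixed point if and only if its members all satisfy a tail condition, called steepness, or are all log-concave after their Gaussian part is removed. For example, Student-$t$ regression always has a fixed point exactly when the degrees of freedom are at most two, which refutes the classical existence claim for bounded factors. For steep factors, an inexact ADMM finds an $\varepsilon$-fixed point in polynomially many iterations, with no convexity or smoothness assumption on the factors.

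## 1 Introduction

Expectation propagation [1, 2] approximates a posterior by a Gaussian whose marginal moments agree with those of certain tilted distributions. It is applied to Gaussian process classification, robust regression [3], spike-and-slab regression [4], and Ising models [5]. The last three have factors that are not log-concave, and the iteration may then oscillate or produce distributions that cannot be normalized. Is the iteration at fault, or is there nothing to converge to? If a fixed point exists, can it be reached efficiently?

### 1.1 Related work

**(a) Existence of fixed points.** Minka [1, Section 3.3] states that EP always has a fixed point when the factors are bounded. His argument bounds a min-max energy from below, but does not exclude an inner optimum on the boundary of the natural parameter domain. Such boundary effects are classical in exponential families [6] and maximum entropy problems [7]. They expose a gap in the argument without deciding the claim, since a nonconvex energy may have other stationary points. Dehaene and Barthelmé [8] prove existence near sharply peaked modes under derivative bounds. For log-concave factors, Seeger [9] shows that the updates are well defined.

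**(b) Convergent variants.** The provably convergent methods in [5, 10, 11] use two nested loops. Seeger and Nickisch [12] reduce their practical cost, assuming that the energy is bounded below. For spike-and-slab priors, [4] secures that bound by constraining the parameters, which changes the problem. An always convergent method as fast as EP is named as a major goal in [8]. To our knowledge, no polynomial bound on the number of covariance computations is known for general factors.

**(c) Nonconvex ADMM.** Zhou and Li [13] prove convexity-free convergence of exact and inexact federated ADMM. Their multiplier tracks the negative gradient of a gradient Lipschitz block. Consequently, the augmented Lagrangian controls the objective and can be made to decrease, even with inexact updates. The multiplier identity was used earlier in [14]. ADMM has also been applied to approximate message passing with convex penalties [15] and to the discrete Bethe problem [16].

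### 1.2 Our contributions

We carry the mechanism of [13] over to EP. It needs only one smooth block, and we show that the Gaussian coupling supplies that block, uniformly down to zero marginal variances. The factors can therefore be arbitrary.

I) We classify all families of scalar factors (Corollary 4.1). Depending on the family, fixed points exist for every model, or for almost every but not every model, or fail to exist on an open set of models. Every failure already occurs with three variables.

II) We show that the existence claim of [1] is false, even for Student-$t$ regression (Corollary 4.2). It becomes true when steepness is added (Theorem 4.3).

III) We design an ADMM-based EP whose iterations each cost $O(n^3)$ operations and $n$ two-variable convex problems. For steep factors, all its accumulation points are EP fixed points. Its best squared residual is $O(1/k)$, with a polynomial constant (Theorems 3.1 and 3.2).

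### 1.3 Organization and notation

Section 2 introduces EP and its splitting. Section 3 presents the algorithm, Section 4 settles the existence question, and Section 5 concludes. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\circ$ for the entrywise product, and $c_+:=\max\{c,0\}$. Reciprocals of vectors are entrywise. The matrix $X_{-i}$ is $X$ without its $i$th row and column.

## 2 Expectation Propagation and ADMM

We consider models of the form
$$
p(dx)\propto \exp\big(-\tfrac12x^\top Ax+b^\top x\big)\prod_{i=1}^n t_i(dx_i),\tag{2.1}
$$
where $A$ is symmetric. A *factor* $t$ is any Borel measure on $\mathbb R$ with at least two support points such that
$$
c_*(t):=\inf\Big\{c:\int e^{-cx^2/2}\,t(dx)<\infty\Big\}<+\infty .
$$
A pair $(h,c)$ is *feasible* for $t$ if $\int(1+x^2)e^{hx-cx^2/2}t(dx)<\infty$. Its *tilt* is the probability measure proportional to $e^{hx-cx^2/2}t(dx)$. Every pair with $c>c_*$ is feasible, and no pair with $c<c_*$ is.

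**Definition 2.1.** The *edge* of $t$ is the interval $\mathcal E(t):=\{h:(h,c_*(t))\text{ is feasible}\}$, taken to be empty if $c_*=-\infty$. The factor is *steep* if $\mathcal E(t)=\emptyset$. It is *edge-log-concave* if $c_*>-\infty$ and $e^{-c_*x^2/2}t(dx)$ has a log-concave density.

When $c_*=0$, as for probit, logistic and Laplace factors, edge-log-concavity is ordinary log-concavity.

**Example 2.1 (Empty edge).** The following are steep: factors with finite or compact support, finite Gaussian mixtures, a spike with a Gaussian slab, densities bounded away from zero and infinity, and Student-$t$ densities with $\nu\le2$ degrees of freedom.

**Example 2.2 (Nonempty edge).** A Student-$t$ density with $\nu>2$ has $\mathcal E=\{0\}$. A spike with a Laplace slab, or a mixture of two centered Laplace densities with different rates, has an edge of positive length. These factors have $c_*=0$ and are not log-concave.

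We call (2.1) *admissible* if $A-\mathrm{Diag}(\bar c)\succ0$ for some $\bar c_i>c_*(t_i)$. If all $c_*(t_i)=0$, this just says that the Gaussian prior is proper.

EP is invariant under coordinatewise affine maps and under moving a term $e^{hx_i-cx_i^2/2}$ between the Gaussian part and $t_i$. These operations also preserve admissibility, edge-log-concavity and the cardinality of the edge. Hence every admissible model can be put in *standard form*: $A\succ0$, and each $t_i$ is a probability measure with mean zero and variance one.

### 2.1 Conventional EP

EP replaces $t_i$ by a site $e^{r_ix_i-d_ix_i^2/2}$. With $D:=\mathrm{Diag}(d)$, this gives
$$
q=\mathcal N(m,\Sigma),\qquad \Sigma=(A+D)^{-1}\succ0,\qquad m=\Sigma(b+r).
$$
We parametrize $q$ by $(m,d)$, and write $v_i:=\Sigma_{ii}$, $V:=\mathrm{Diag}(v)$ and $M_i:=m_i^2+v_i$. Dividing the $i$th marginal by its site gives the *cavity* $(h_i,c_i)$, where
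$$
c=1/v-d,\qquad h=c\circ m+b-Am.\tag{2.2}
$$

**Definition 2.2.** The Gaussian $q$ is a *fixed point* if, for every $i$, the cavity is feasible for $t_i$ and its tilt has mean $m_i$ and variance $v_i$.

Negative site and cavity precisions are allowed. Nothing is gained by allowing sites that depend on all coordinates, because moment matching leaves the Gaussian conditional law given $x_i$ unchanged.

### 2.2 ADMM

For $v>0$, define
$$
\Psi(v):=\min_{\Sigma\succ0,\ \mathrm{diag}\,\Sigma=v}\Big\{\tfrac12\mathrm{tr}(A\Sigma)-\tfrac12\log\det\Sigma\Big\}+\tfrac12\sum_i\log v_i .
$$
The minimizer exists, is unique, and is characterized by $\Sigma^{-1}-A$ being diagonal. Thus $d\mapsto v$ is a bijection onto the positive orthant. Its Jacobian $-\Sigma\circ\Sigma$ is invertible, so $d$, $\Sigma$ and $c$ are smooth functions of $v$, with
$$
\nabla\Psi(v)=\tfrac12c(v),\qquad c'(v)=(\Sigma\circ\Sigma)^{-1}-V^{-2}.\tag{2.3}
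$$

Collect the moments as $z_i:=(m_i,M_i)$ and the cavities as $\pi_i:=(h_i,-c_i/2)$. Let
$$
\Phi_i(\pi_i):=\log\int e^{\langle\pi_i,(x,x^2)\rangle}t_i(dx),
$$
which is a closed convex function, and let $g_i$ be its conjugate. Up to a constant, the free energy of [5] is $g+f$, where
$$
g(z):=\sum_ig_i(z_i),\qquad f(z):=\tfrac12m^\top Am-b^\top m+\Psi(M-m\circ m).
$$
We minimize $g(y)+f(z)$ subject to $z=y$. The augmented Lagrangian is
$$
\mathcal L(y,z,\pi):=g(y)+f(z)+\langle\pi,z-y\rangle+\tfrac\sigma2\|z-y\|^2 .
$$
By (2.2) and (2.3), the moments and cavities of every $q$ satisfy
$$
\nabla f(z)+\pi=0.\tag{2.4}
$$
This is the identity that drives the analysis in [13], with the cavities acting as multipliers.

### 2.3 Stationary points

The remaining stationarity conditions are $y=z$ and $z_i\in\partial\Phi_i(\pi_i)$. They lead to a slightly weaker notion than Definition 2.2.

**Definition 2.3.** The Gaussian $q$ is a *relaxed fixed point* if every cavity is feasible and its tilt has mean $m_i$ and variance at most $v_i$, with equality whenever $c_i>c_*(t_i)$.

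## 3 ADMM-based Expectation Propagation

Throughout this section the model is in standard form. Set
$$
\mu:=\lambda_{\min}(A),\qquad \Delta:=1+\tfrac12\mathrm{tr}A+\|b\|^2/\mu,\qquad K:=10+n+\|A\|+4\Delta/\mu .
$$

### 3.1 Algorithmic framework

An exact ADMM step in $z$ would need an inner solver and could reach zero variance. We replace it by an explicit step that preserves (2.4) and at least halves the distance from $z$ to $y$.

---

**Algorithm 1: ADMM-based EP**

Initialize $y_i^0=(0,1)$ and $m^0=0$. Choose $d^0$ with $\sigma\|v^0-\mathbf 1\|^2\le1$. Let $z^0,\pi^0$ be the moments and cavities of $q^0$.

**for** $k=0,1,2,\ldots$ **do**

*Factor update:* For each $i$ in parallel, compute
$$
y_i^{k+1}=\operatorname*{argmin}_{y_i\in\mathbb R^2}\ g_i(y_i)-\langle\pi_i^k,y_i\rangle+\tfrac\sigma2\|y_i-z_i^k\|^2,\qquad
\hat\pi_i^{k+1}=\pi_i^k+\sigma(z_i^k-y_i^{k+1}).\tag{3.1}
$$

*Gaussian update:* Let $m^{k+1}$ and $w$ be the means and variances encoded by $y^{k+1}$, and set
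$$
d^{k+1}=1/w-c^k-c'(v^k)(w-v^k).\tag{3.2}
$$

*Multiplier update:* Let $z^{k+1},\pi^{k+1}$ be the moments and cavities of the Gaussian $q^{k+1}$ given by $(m^{k+1},d^{k+1})$.

**end**

---

Without its last term, (3.2) is the usual site update. That term predicts the change of the cavity and costs one linear solve. Step (3.1) can be computed from $\Phi_i$ alone, since $\hat\pi_i^{k+1}$ minimizes
$$
\Phi_i(\cdot)-\langle\cdot,z_i^k\rangle+\|\cdot-\pi_i^k\|^2/(2\sigma).
$$
Similar two-variable problems appear in [12]. We assume that they are solved exactly.

### 3.2 Global convergence

Write $\mathcal L^k:=\mathcal L(y^k,z^k,\pi^k)$. The first result needs no further assumption on the factors.

**Theorem 3.1.** There is an absolute constant $\alpha$ such that Algorithm 1 is well defined for every $\sigma\ge K^\alpha$, and the following hold.

i) The sequence $\{\mathcal L^k\}$ is non-increasing and converges.

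ii) The sequence $\{(z^k,\pi^k)\}$ is bounded. Each accumulation point consists of the moments and cavities of a relaxed fixed point.

iii) If one of these relaxed fixed points is isolated, the whole sequence converges to it.

### 3.3 Complexity analysis

Call $q$ an *$\varepsilon$-fixed point* if there are feasible cavities $\hat\pi$ with $\|\hat\pi-\pi\|\le\varepsilon$ whose tilted moments $y$ satisfy $\|y-z\|\le\varepsilon$.

**Theorem 3.2.** For $\sigma\ge K^\alpha$ and $k\ge1$, there is $j<k$ such that
$$
\|\hat\pi^{j+1}-\pi^j\|^2=\sigma^2\|y^{j+1}-z^j\|^2\le\frac{4\sigma\Delta}{k}.
$$
In particular, if all factors are steep and $\sigma=K^\alpha$, an $\varepsilon$-fixed point is found within $\lceil4K^{\alpha+2}/\varepsilon^2\rceil$ iterations. The initialization takes $O(\mathrm{tr}A+\log\sigma)$ Newton steps.

**Remark 3.1.** The factors enter the bound only through the standardization. We have not optimized $\alpha$, and the proof gives a large value. The theorem establishes polynomial iteration complexity, but does not show that the method is as fast as conventional EP in practice.

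## 4 Existence of Fixed Points

### 4.1 Positive results

Theorem 3.1 gives every admissible model a relaxed fixed point. The next result identifies when the relaxation is inactive.

**Theorem 4.1.** Every relaxed fixed point of an admissible model is a fixed point in each of the following cases.

i) All factors are steep.

ii) All factors are edge-log-concave.

iii) Each edge has at most one point, and $(A,b)$ lies outside a Lebesgue null set determined by the factors.

### 4.2 Negative results

The following theorem shows that these conditions cannot be weakened. Its two factors may coincide.

**Theorem 4.2.** Suppose that $t$ is not steep and $t'$ is not edge-log-concave.

i) Some admissible model with $n=3$ and factors from $\{t,t'\}$ has no fixed point.

ii) If $\mathcal E(t)$ has positive length, this happens on a nonempty open set of $(A,b)$.

Together, Theorems 3.1, 4.1 and 4.2 give the classification.

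**Corollary 4.1.** Let $\mathcal T$ be any family of factors. If all members are edge-log-concave, every admissible model with factors in $\mathcal T$ has a fixed point. Otherwise, exactly one row of the following table applies.

| Edges of the members of $\mathcal T$ | Fixed points of admissible models |
|---|---|
| All are empty | Always exist |
| None has positive length, and some edge is a point | Exist for almost every $(A,b)$, but not always |
| Some edge has positive length | Fail to exist on a nonempty open set |

In Gaussian process regression, translating each coordinate by its observation gives (2.1) with identical factors. Every $A\succ0$ and every $b$ arise in this way. Examples 2.1 and 2.2 therefore yield the following.

**Corollary 4.2.** Gaussian process regression with Student-$t$ noise has an EP fixed point for every nonsingular prior covariance and every data vector if and only if $\nu\le2$. For $\nu>2$ it has one almost always, but some problem with three observations has none.

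Student-$t$ densities are bounded, so this contradicts the claim in [1]. Laplace mixtures give counterexamples that are both bounded and stable under perturbation. With steepness, Minka's argument can be completed, even for factors acting on linearly dependent projections.

**Theorem 4.3.** Let $p\propto p_0(x)\prod_it_i(\ell_i^\top x)$ have a positive normalizing constant. Suppose that $p_0$ is a nondegenerate Gaussian, $\ell_i\ne0$, and each $t_i$ is a bounded steep density. Then EP, with sites and marginals taken along $\ell_i^\top x$, has a fixed point.

## 5 Conclusion

Treating the Gaussian coupling as the smooth block of an ADMM gives a convergent EP for arbitrary scalar factors. The tails of the factors decide whether its limits are guaranteed to be true fixed points, and matching counterexamples show that this limitation belongs to EP itself. Vector-valued factors, fractional EP, and a practical choice of $\sigma$ remain to be studied.

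## 6 Appendix

Let $a_i$ be the $i$th column of $A$ without its $i$th entry, and let $G_i:=((A+D)_{-i})^{-1}$. Block inversion gives
$$
c_i=A_{ii}-a_i^\top G_ia_i,\qquad \Sigma_{-i}=G_i+v_iG_ia_ia_i^\top G_i\succeq G_i\succ0.\tag{6.1}
$$
Moreover, $c_iv_i=1-d_iv_i=(A\Sigma)_{ii}$. Together with (2.2), this yields
$$
\sum_i(c_iM_i-h_im_i)=\mathrm{tr}(A\Sigma)+m^\top Am-b^\top m.\tag{6.2}
$$

### 6.1 Proofs of all theorems in Section 3

**Lemma 6.1.** If $(m,M)\in\partial\Phi_i(h,-c/2)$, then $(h,c)$ is feasible. Its tilt has mean $m$ and second moment at most $M$, with equality if $c>c_*(t_i)$. In particular, $M>m^2$.

*Proof.* The value of $\Phi_i$ is finite, so the normalized tilt exists. For $a\in\mathbb R$, let $\psi(x):=ax-x^2$. For $s>0$, the subgradient inequality gives, with expectations under the tilt,
$$
am-M\le\tfrac1s\log\mathbb E\,e^{s\psi}\le\mathbb E\,\frac{e^{s\psi}-1}{s}.
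$$
Since $\psi$ is bounded above, monotone convergence as $s\downarrow0$ gives $am-M\le\mathbb E\psi$. Taking $a=0$ shows $\mathbb Ex^2\le M$. Letting $a\to\pm\infty$ shows $\mathbb Ex=m$.

If $c>c_*$, then $\Phi_i$ is differentiable and its gradient is the pair of moments. Finally, the tilt has positive variance because $t_i$ has two support points. ∎

Define the convex sets
$$
\mathcal V:=\Big\{v>0:\sum_iv_i\le K\Big\},\qquad \mathcal Z:=\Big\{z:M_i>m_i^2\ \text{for all } i,\ \sum_iM_i\le K\Big\}.
$$

**Lemma 6.2.** There is an absolute constant $\alpha_0\ge1$ such that $H:=K^{\alpha_0}$ bounds the norms of $c,c',c''$ on $\mathcal V$ and of $\nabla f,\nabla^2f$ on $\mathcal Z$.

*Proof.* Call a quantity *controlled* if its norm is at most an absolute power of $K$. Since $K\ge10+n$, any fixed number of sums, matrix products and entrywise products preserves this property. The task is to remove every occurrence of $V^{-1}$.

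We have $\|A\|,\|V\|,\|\Sigma\|\le K$, so $|c_i|\le K^3$ by (6.1). Thus $B:=A-\mathrm{Diag}(c)$ is controlled. From $\Sigma^{-1}=V^{-1}+B$, we obtain
$$
U:=V^{-1}\Sigma=I-B\Sigma,\qquad T:=V^{-1}(\Sigma-V)V^{-1}=B\Sigma B-B .
$$
Hence $U$, $T$ and $S:=T\circ T$ are controlled.

Let $R:=V^{-1/2}\Sigma V^{-1/2}$. Since $T$ has zero diagonal, $R\circ R=I+VSV$. The Schur product theorem gives $R\circ R\succeq\lambda_{\min}(R)I$, and $R^{-1}=I+V^{1/2}BV^{1/2}$. Therefore $N:=(R\circ R)^{-1}$ is controlled. Using $(I+E)^{-1}=I-E+E(I+E)^{-1}E$ with $E=VSV$ in (2.3) gives
$$
c'(v)=V^{-1}(N-I)V^{-1}=-S+SVNVS,\tag{6.3}
$$
which is controlled.

Now differentiate along a unit vector $\dot v$. By (6.3), $\dot c$ and $\dot B$ are controlled. So is
$$
\dot\Sigma=U^\top\dot VU+\Sigma\,\mathrm{Diag}(\dot c)\,\Sigma.
$$
It follows that $\dot T$, $\dot S$ and $\dot N=-N(\dot VSV+V\dot SV+VS\dot V)N$ are controlled. Differentiating (6.3) then controls $c''$.

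Finally, $\nabla f=(Am-b-c\circ m,\ c/2)$, where $c=c(M-m\circ m)$. Here $\|m\|^2\le K$ and $\|b\|^2\le\mu\Delta\le K^3$. The chain rule finishes the proof. ∎

We take $\alpha:=2\alpha_0+12$, so that $\sigma\ge64H^2K^{10}$. Note also that $\Delta\le K^2$.

**Lemma 6.3.** The iterates are well defined, and $y^k,z^k\in\mathcal Z$. With $e^k:=y^{k+1}-z^k$,
$$
\|z^{k+1}-y^{k+1}\|\le\tfrac12\|e^k\|,\qquad \mathcal L^{k+1}\le\mathcal L^k-\tfrac\sigma4\|e^k\|^2,\qquad \mathcal L^0-\mathcal L^k\le\Delta .
$$

*Proof.* In view of (2.4), write $\mathcal L(y,z):=\mathcal L(y,z,-\nabla f(z))$. For $y,z\in\mathcal Z$, Lemma 6.2 gives
$$
\tfrac\sigma4\|y-z\|^2\le\mathcal L(y,z)-g(y)-f(y)\le\sigma\|y-z\|^2.\tag{6.4}
$$
We have $g\ge0$ because $\Phi_i(0)=0$. Hadamard's inequality gives $\Psi(v)\ge\frac\mu2\sum_iv_i$, and hence
$$
f(y)\ge\frac\mu4\sum_iM_i(y)-\frac{\|b\|^2}{\mu}.
$$
Jensen's inequality gives $g(y^0)=0$, and the choice $\Sigma=I$ gives $f(y^0)\le\frac12\mathrm{tr}A$. Since $y^0,z^0\in\mathcal Z$, it follows that $\mathcal L^0\le\Delta-\|b\|^2/\mu$.

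Consequently, any $y,z\in\mathcal Z$ with $\mathcal L(y,z)\le\mathcal L^0$ satisfy
$$
\sum_iM_i(y)\le K-1,\qquad \|y-z\|\le\sqrt{\frac{4\Delta}{\sigma}}\le\frac1{4HK^4},\qquad \mathcal L^0-\mathcal L(y,z)\le\Delta.\tag{6.5}
$$
We proceed by induction, assuming $y^k,z^k\in\mathcal Z$ and $\mathcal L^k\le\mathcal L^0$.

*Factor update.* The point $y:=y^{k+1}$ minimizes the strongly convex function $\mathcal L(\cdot,z^k)$. Its optimality condition is $\hat\pi^{k+1}\in\partial g(y)$, or equivalently
$$
y_i^{k+1}\in\partial\Phi_i(\hat\pi_i^{k+1}).\tag{6.6}
$$
Lemma 6.1 therefore gives $w>0$. By convexity, $\mathcal L(\cdot,z^k)\le\mathcal L^k$ on the segment from $y^k$ to $y$. If $\sum_iM_i(y)>K$, this segment contains a point of $\mathcal Z$ with $\sum_iM_i=K$, contradicting (6.5). Thus $y\in\mathcal Z$, and (6.5) applies to $(y,z^k)$.

*Gaussian update.* Put $e:=e^k$. Then $\|w-v^k\|\le(1+2\sqrt K)\|e\|\le K\|e\|$. Since $d(w)=1/w-c(w)$, Taylor's theorem and (6.5) give
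$$
\|d^{k+1}-d(w)\|=\|c(w)-c(v^k)-c'(v^k)(w-v^k)\|\le HK^2\|e\|^2\le\frac{\|e\|}{4K^2}\le\frac1{2K}.
$$
As $A+D(w)\succeq I/K$, we get $A+D^{k+1}\succeq I/(2K)$. So $q^{k+1}$ is well defined. Its mean agrees with that of $y$, and the resolvent identity gives
$$
\|z^{k+1}-y\|\le\|\Sigma^{k+1}-\Sigma(w)\|_F\le2K^2\|d^{k+1}-d(w)\|\le\tfrac12\|e\|.
$$
In particular, $\sum_iM_i(z^{k+1})\le K-1+\sqrt n\|e\|/2\le K$, so $z^{k+1}\in\mathcal Z$.

*Descent.* The function $\phi(z):=f(z)+\langle\nabla f(z),y-z\rangle$ has gradient $\nabla^2f(z)(y-z)$. The segment from $z^k$ to $z^{k+1}$ has length at most $\frac32\|e\|$ and stays within distance $\|e\|$ of $y$. Along it, $\phi$ rises by at most $\frac32H\|e\|^2$, while the penalty falls by at least $\frac38\sigma\|e\|^2$. Since $\sigma\ge12H$,
$$
\mathcal L^{k+1}\le\mathcal L(y,z^k)-\tfrac\sigma4\|e\|^2\le\mathcal L^k-\tfrac\sigma4\|e\|^2 .
$$
This completes the induction. ∎

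#### 6.1.1 Proof of Theorem 3.1

i) This follows from Lemma 6.3, which also gives
$$
\sum_{k\ge0}\|e^k\|^2\le4\Delta/\sigma.\tag{6.7}
$$

ii) Boundedness follows from $z^k\in\mathcal Z$ and $\|\pi^k\|\le H$. Suppose that $(z^k,\pi^k)\to(z^\infty,\pi^\infty)$ along a subsequence. By (3.1) and (6.7), $(y^{k+1},\hat\pi^{k+1})$ has the same limit.

The graph of $\partial\Phi_i$ is closed, so (6.6) gives $z_i^\infty\in\partial\Phi_i(\pi_i^\infty)$. By Lemma 6.1, the limiting variances are positive. Thus $z^\infty$ determines a Gaussian $q^\infty$, whose cavities are $\pi^\infty$ by continuity. Lemma 6.1 now shows that $q^\infty$ is a relaxed fixed point.

iii) The sequence $\{z^k\}$ is bounded, and $\|z^{k+1}-z^k\|\le\frac32\|e^k\|\to0$. Its set of accumulation points is therefore connected. If that set has an isolated point, it is a singleton. ∎

#### 6.1.2 Proof of Theorem 3.2

The displayed bound follows from (3.1) and (6.7). For steep factors, (6.6) and Lemma 6.1 show that $y^{j+1}$ is exactly the vector of tilted moments at $\hat\pi^{j+1}$. The iteration count follows from $\Delta\le K^2$.

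For the initialization, minimize the self-concordant function $\sum_id_i-\log\det(A+D)$. Its gradient is $\mathbf 1-v$ and its Hessian is $\Sigma\circ\Sigma$. Its value is at most $n$ at $d=\mathbf 1$, and at least $n-\mathrm{tr}A$ everywhere. Damped Newton therefore reaches a small Newton decrement $\delta$ in $O(\mathrm{tr}A+\log(1/\delta))$ steps [17, Section 9.6]. At that point,
$$
\|v-\mathbf 1\|\le\|\Sigma\|\delta\le(n+\sqrt n\|v-\mathbf 1\|)\delta.
$$
Hence $\delta=1/(2n\sqrt\sigma)$ suffices. ∎

### 6.2 Proofs of all theorems in Section 4

#### 6.2.1 Proof of Theorem 4.1

i) Feasibility and steepness force $c_i>c_*(t_i)$.

ii) Pass to a standard form in which all factors are log-concave. Then $A\succ0$ and $c_*(t_i)\le0$.

If $c_i\le0$, then $d_i=1/v_i-c_i>0$. If $c_i>0$, then $v_i$ is the variance of a $c_i$-strongly log-concave density. The Brascamp–Lieb inequality [18] gives $v_i\le1/c_i$, so again $d_i\ge0$, as observed in [9]. Now (6.1) yields
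$$
c_i\ge A_{ii}-a_i^\top(A_{-i})^{-1}a_i>0\ge c_*(t_i)\qquad\text{for every } i.
$$

iii) Fix a nonempty index set $\mathcal I$, and consider relaxed fixed points with $c_i=c_*(t_i)$ exactly for $i\in\mathcal I$. For those indices, $h_i$, $c_i$ and $m_i$ are constants determined by $t_i$. Take as parameters:

- the off-diagonal entries of $A$;
- the variances $v_i>0$ for $i\in\mathcal I$;
- the cavities $(h_j,c_j)$ with $c_j>c_*(t_j)$ for $j\notin\mathcal I$.

They range over an open set and determine $m,v,h,c$ smoothly. The covariance $\Sigma$ is a smooth function of $v$ and the off-diagonal entries of $A$. Hence (6.1) determines the diagonal of $A$ smoothly, and (2.2) then determines $b$.

Thus $(A,b)$ lies in the smooth image of an open set whose dimension is smaller by $|\mathcal I|$. This image is null. A finite union over $\mathcal I$ finishes the proof. ∎

#### 6.2.2 Proof of Theorem 4.2

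To exclude all fixed points, we first need to exclude distant ones. For a probability measure $u$ with mean zero and variance one, let $\rho(u)$ be the supremum of $c$ times the tilted variance, over all $h$ and all $c>0$.

**Lemma 6.4.** Let $(h,c)$ be feasible for $u$, and let its tilt $p$ have moments $(m,M)$.

i) We have $0\le\mathrm{KL}(p\|u)\le hm-c(M-1)/2$.

ii) There is a constant $C$, independent of $(h,c)$, such that
$$
cM-hm\le\epsilon c_+M+C(1+c_+)\tag{6.8}
$$
with $\epsilon=1/2$. If $\rho(u)<\infty$, such a constant exists for every $\epsilon\in(0,1)$.

iii) If $u$ has no log-concave density, then $\rho(u)>1$.

*Proof.* i) By Jensen's inequality, the logarithm of the normalizing constant is at least $-c/2$.

ii) Part i) gives $cM-hm\le c(M+1)/2$. This proves the case $\epsilon=1/2$, and also every case with $c\le0$.

Suppose now that $c>0$ and $\rho:=\rho(u)<\infty$. With $\xi:=h/c$, we have
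$$
cM-hm\le\rho+c\,m(m-\xi),\qquad 2\xi m\ge m^2-1.
$$
It suffices to prove $m(m-\xi)\le\epsilon m^2+C$. Since $m(m-\xi)\le(m^2+1)/2$, we only need to bound $|m|$ when $|m|>1$ and $m(m-\xi)>\epsilon m^2$. After a reflection, this means $m>1$ and $0<\xi<(1-\epsilon)m$.

For $s\in[0,1]$, let $p_s\propto e^{-sc(x-\xi)^2/2}u$. Its mean moves continuously from $0$ to $m$, so it equals $\xi$ for some $s\in(0,1)$. The function $s\mapsto\mathbb E_{p_s}(x-\xi)^2$ is non-increasing, because its derivative is a negative multiple of a variance. At the chosen $s$, therefore,
$$
\frac{\rho}{sc}\ge\mathrm{Var}_{p_s}(x)\ge\mathbb E_{p}(x-\xi)^2\ge\epsilon^2\xi^2 .
$$
If $\xi\ge1$, Jensen's inequality gives $dp_s/du\le e^{sc(\xi^2+1)/2}\le e^{\rho/\epsilon^2}$. Since $\mathbb E_u|x|\le1$, this implies $\xi\le e^{\rho/\epsilon^2}$. The same bound is trivial if $\xi<1$. Finally, $m\le2\xi+1$.

iii) The logarithm of the density of $u*\mathcal N(0,1/c)$ has second derivative $c^2v-c$ at $\xi$, where $v$ is the tilted variance at $(c\xi,c)$. If $\rho(u)\le1$, all these convolutions are log-concave. A nondegenerate weak limit of log-concave laws has a log-concave density [18]. Letting $c\to\infty$ proves the claim. ∎

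**The construction.** Replace $t$ by its standardized tilt at a point of its edge, so that $c_*(t)=0$. For part ii), choose an interior point of the edge. Then $\int e^{a|x|}t(dx)<\infty$ for some $a>0$.

There is some $c>c_*(t')$ for which $e^{-cx^2/2}t'$ has no log-concave density. Otherwise, letting $c\downarrow c_*(t')$ would make $t'$ edge-log-concave if $c_*$ is finite, and would contradict concavity on an interval if $c_*=-\infty$. Standardize this measure and call it $u$. Then $\rho(u)>1$. Replacing $u$ by $t$ if necessary, we may also assume $\rho(u)\ge\rho(t)$.

Choose a pair $(h_0,c_0)$ with $c_0>0$, whose tilt of $u$ has variance $v_0$, and choose $\lambda,\epsilon\in(0,1)$ such that
$$
\lambda^2c_0v_0>1,\qquad \lambda+\epsilon<1,\qquad \text{(6.8) holds for both } t \text{ and } u.
$$
If $\rho(u)=\infty$, take $c_0v_0>16$, $\lambda=1/4$ and $\epsilon=1/2$. Otherwise, take any $c_0v_0>1$, then $\lambda$ close to one, then $\epsilon$ small.

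Let $t_\eta$ be the law of $\eta X$ for $X\sim t$ and $0<\eta\le1$. By scaling, (6.8) holds for $t_\eta$ with the same constants. We use the factors $(t_\eta,u,u)$ and
$$
\bar A=\begin{pmatrix}1&-J&J\\-J&c_0&0\\J&0&c_0\end{pmatrix},\qquad
\bar b=\begin{pmatrix}0\\h_0\\h_0\end{pmatrix},\qquad J:=\lambda\sqrt{c_0/2}.
$$
Here $\bar A\succeq(1-\lambda)\mathrm{Diag}(1,c_0,c_0)$. By the invariances in Section 2, this model and all nearby ones correspond to admissible models with factors from the original pair $\{t,t'\}$.

If the theorem fails, there is a sequence of models with $\eta\to0$ and $(A,b)\to(\bar A,\bar b)$, each having a fixed point. For part i), we can take $(A,b)=(\bar A,\bar b)$ throughout. Feasibility requires
$$
c_1\ge0.\tag{6.9}
$$
We derive a contradiction in three steps.

**Step 1: The fixed points are bounded.** Sum (6.8) over the three factors, and use (6.2) and $c_i\le A_{ii}$. This gives
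$$
(1-\lambda-\epsilon-o(1))\sum_iA_{ii}M_i\le b^\top m+O(1).
$$
Hence $M_i\le\bar M$ for a constant $\bar M$. By (6.1) and (2.2), the cavities are bounded as well.

**Step 2: $M_1\to0$.** For part ii), the first cavity corresponds to the cavity $(\eta h_1,\eta^2c_1)$ of $t$. This tends to zero and has nonnegative precision. The exponential moment and dominated convergence give $M_1/\eta^2\to1$.

For part i), we use the symmetry of the model. For $i=2,3$, let $P_i:=c_0+d_i>0$ and $\omega_i:=c_0-c_i$. Conditioning $q$ on $x_1$ gives
$$
v_i=\frac1{P_i}+\frac{J^2v_1}{P_i^2},\qquad \omega_i=P_i-\frac1{v_i}=\frac{P_iJ^2v_1}{P_i+J^2v_1}.
$$
The first expression decreases in $P_i$ and the second increases. Thus $\omega_i>0$ and $(\omega_2-\omega_3)(v_2-v_3)\le0$.

Let $p_i$ be the $i$th tilt. By (2.2), up to a constant,
$$
\log\frac{dp_i}{du}=(h_0\pm Jm_1)x-\frac{c_0}2x^2+\frac{\omega_i}2(x-m_i)^2,
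$$
with the plus sign for $i=2$. Writing $\delta:=m_2-m_3$, we obtain
$$
\begin{aligned}
\mathrm{KL}(p_2\|p_3)+\mathrm{KL}(p_3\|p_2)
&=2Jm_1\delta+\tfrac12(\omega_2-\omega_3)(v_2-v_3)-\tfrac12(\omega_2+\omega_3)\delta^2\\
&\le2Jm_1\delta .
\end{aligned}
$$
Cauchy–Schwarz and the inequality $(r-s)\log(r/s)\ge2(r-s)^2/(r+s)$ show that the left side is at least $2\delta^2/(M_2+M_3)$. Therefore $|\delta|\le2J\bar M|m_1|$. Since $h_1=(c_1-1)m_1+J\delta$, there is a constant $C_1>0$ with
$$
|h_1|\le C_1|m_1|.
$$

Suppose that $M_1>\eta^2$, and put $\kappa:=\mathrm{KL}(p_1\|t_\eta)$. Lemma 6.4 i), after scaling, and (6.9) give
$$
\kappa\le h_1m_1-\tfrac12c_1(M_1-\eta^2)\le C_1m_1^2.\tag{6.10}
$$
Let $\varphi:=dp_1/dt_\eta$, so that $\kappa=\int(\varphi\log\varphi-\varphi+1)\,dt_\eta$. Fix $\tau\ge e^2$. The integrand is at least $(\varphi-1)^2/(2\tau)$ where $\varphi\le\tau$, and at least $\frac12\varphi\log\tau$ elsewhere. Applying Cauchy–Schwarz on these two sets gives
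$$
|m_1|=\Big|\int x(\varphi-1)\,dt_\eta\Big|\le\Big(\eta\sqrt{2\tau}+\sqrt{2\bar M/\log\tau}\Big)\sqrt\kappa .
$$
For $\tau$ large and then $\eta$ small, this yields $m_1^2\le\kappa/(2C_1)$. By (6.10), $\kappa=0$. Hence $p_1=t_\eta$ and $M_1=\eta^2$, a contradiction. Thus $M_1\le\eta^2$ for all small $\eta$.

**Step 3: The first cavity is infeasible.** By (6.1) and Step 2,
$$
0\le A_{22}-c_2\le a_2^\top\Sigma_{-2}a_2\le2A_{12}^2v_1+2A_{23}^2v_3\to0 .
$$
Together with (2.2), this gives $(h_2,c_2)\to(h_0,c_0)$, and hence $v_2\to v_0$. Likewise $v_3\to v_0$.

By (6.1), $G_1$ is bounded and $\Sigma_{-1}-G_1\to0$. The off-diagonal entry of $G_1$ is $-A_{23}\det G_1$, which tends to zero. Consequently $G_1\to v_0I$, and
$$
c_1=A_{11}-a_1^\top G_1a_1\to1-2J^2v_0=1-\lambda^2c_0v_0<0 .
$$
This contradicts (6.9). ∎

#### 6.2.3 Proof of Theorem 4.3

Parametrize nondegenerate Gaussians $q$ by their first and second moments. The moments $z_i$ of $\ell_i^\top x$ are linear in these parameters. Consider
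$$
F(q):=\mathrm{KL}(q\|p_0)+\sum_i\big[g_i(z_i)+\tfrac12\log v_i\big].
$$
Let $\theta_i:=(m_i/v_i,-1/(2v_i))$. Since $t_i$ is bounded, the inequality $g_i(z_i)\ge\langle\theta_i,z_i\rangle-\Phi_i(\theta_i)$ bounds each bracket below by a constant. As $F$ is lower semicontinuous, its sublevel sets are compact.

Under $p$, the law of $\ell_i^\top x$ has a density and is absolutely continuous with respect to $t_i$. Its moments therefore lie in the interior of the convex hull of $\{(s,s^2):s\in\mathrm{supp}\,t_i\}$, since a supporting line meets the parabola in at most two points. This interior is contained in $\mathrm{dom}\,g_i$ [6, Theorem 9.1]. Hence $F$ is finite somewhere and attains its minimum, and the subdifferential sum and chain rules apply to $\sum_ig_i(z_i)$.

The gradient of $\frac12\log v_i$ with respect to $z_i$ is $-\theta_i$. The gradient of the KL term is the difference between the natural parameters of $q$ and $p_0$. At a minimizer, there are therefore $\pi_i\in\partial g_i(z_i)$ such that
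$$
q(x)\propto p_0(x)\prod_i\exp\big\langle\theta_i-\pi_i,\ \big(\ell_i^\top x,(\ell_i^\top x)^2\big)\big\rangle .
$$
These sites have cavities $\pi_i$, and $z_i\in\partial\Phi_i(\pi_i)$. Lemma 6.1 and steepness show that all moments match. ∎
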